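# On the Depth of Local Minima and the Running Time of Simulated Annealing for the Multidimensional Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing is a standard heuristic for the Multidimensional Assignment Problem (MAP). This paper analyzes its lazy version, with $p$-exchange neighborhoods for fixed $p$, on random instances with $d$ dimensions and $n$ elements per dimension.

For iid uniform costs we prove a lower bound that holds for every cooling schedule and every starting solution chosen independently of the costs. If $d>2p$ is fixed and $t\le e^{n/1000}$, then with high probability all solutions visited in $t$ steps cost at least $n^{d-2p-o(1)}/\log^2t$ times the optimum. Ending within a constant factor of the optimum takes at least $\exp(n^{d/2-p-o(1)})$ steps, which for $d>2p+2$ exceeds the number of feasible solutions. For fixed $n$ the time required is doubly exponential in $d$.

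For iid standard normal costs, fixed $d\ge3$ and $0<\gamma<1$, we find the logarithmic asymptotics of the number of local minima of depth at least $n^\gamma$. This number determines what annealing at the best constant temperature guarantees from a worst-case start in $\exp(n^\gamma)$ steps. The guarantee is asymptotically the fraction $\sqrt{(1+(d-2)\gamma)/(d-1)}$ of the optimal value.

**Keywords:** Multidimensional Assignment Problem, Random Costs, Local Minima, Simulated Annealing, Cooling Schedules.

## 1 Introduction

The axial multidimensional assignment problem (MAP) asks for the cheapest way to split $d$ sets of $n$ elements into $n$ tuples, each with one element from every set. Each tuple $e\in\{1,\dots,n\}^d$ has a cost $c_e$. A feasible solution is a set $\sigma$ of $n$ tuples that are pairwise *disjoint*, that is, different in every coordinate. If $\Omega$ denotes the set of the $N=(n!)^{d-1}$ feasible solutions, the problem is

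$$z^*=\min_{\sigma\in\Omega}z(\sigma),\qquad z(\sigma)=\sum_{e\in\sigma}c_e. \tag{1}$$

For $d\ge3$ it is NP-hard. It is often attacked by local search or by simulated annealing (Kirkpatrick et al., 1983; Clemons et al., 2004).

Grundel et al. (2007) showed that, for fixed $n$, the expected number of 2-exchange local minima of a MAP with normal costs is exponential in $d$. Their aim was to understand how local minima limit these heuristics, and they reported a statistical relation between the number of local minima and solution quality. Manthey and van Rhijn (2024) bounded the corresponding number for the traveling salesman problem. A count by itself, however, gives no bound for annealing, which is designed to leave local minima.

Annealing converges to an optimum when the cooling is slow enough (Hajek, 1988), but lower bounds on its running time are scarce. Bounds for arbitrary schedules are known on specially constructed instances (Sasaki and Hajek, 1988; Chen et al., 2023a). For cliques in random graphs, the results of Jerrum (1992) and Chen et al. (2023b) require an unfavorable start or restrict the temperatures. The closest work is that of Manthey and van Rhijn (2022), who sought an exponential lower bound for the traveling salesman problem with uniform costs. They bounded the expected tour length for logarithmic cooling kept near equilibrium, and left open the behavior away from equilibrium. We know of no earlier bound of this kind for the random MAP.

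In this paper we prove two results for the lazy annealing chain with a fixed exchange size $p$.

The first concerns uniform costs. It covers every non-increasing temperature schedule and every start that do not depend on the costs, and it assumes nothing about equilibrium. After $t$ steps, the cost is likely to be at least $n^{2-2p}/\log^2t$, up to a fixed power of $d\log n$ (Theorem 1). The optimum, in contrast, is exponentially small in $d$. It follows that for fixed $d>2p+2$ and large $n$, no such schedule converges as fast as complete enumeration. For fixed $d$ the bound is informative only when $d>2p$, and we do not claim that its exponents are sharp.

The second result concerns normal costs, the setting in which Grundel et al. (2007) tested the heuristics. It holds for every fixed $d\ge3$ and $0<\gamma<1$. Let $M_\gamma$ be the number of local minima of depth at least $n^\gamma$. Then the fraction of the optimal value that a constant temperature can guarantee from a worst-case start in $\exp(n^\gamma)$ steps is asymptotically

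$$r_\gamma=\sqrt{\frac{1+(d-2)\gamma}{d-1}}=\lim_{n\to\infty}\sqrt{1-\frac{\log M_\gamma}{\log N}}, \tag{2}$$

where the limit is in probability (Theorems 2 and 3). In this sense the relation between local minima and solution quality becomes an identity once only the deep minima are counted.

Section 2 gives the definitions. Section 3 treats uniform costs and Section 4 treats normal costs. The last section lists what remains open.

## 2 Depth of local minima and simulated annealing in MAP

Throughout, $d\ge3$ and $2\le p\le n$. Logarithms are natural, and "whp" means with probability tending to 1 as $n\to\infty$. *Row $i$* is the set of tuples with first coordinate $i$, so a solution has one tuple in each row.

An *exchange* takes $j$ pairwise disjoint tuples, $2\le j\le p$, and deranges their coordinates in one dimension. The $j$ resulting tuples are its *products*. Their total cost minus that of the original tuples is its *increment*. The neighborhood $\mathcal N_p(\sigma)$ consists of the solutions obtained from $\sigma$ by one exchange. Its size does not depend on $\sigma$ and is at most $2dn^p$.

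The *depth* of a solution $\sigma$ is the least $h$ such that a cheaper solution can be reached from $\sigma$ by exchanges without the cost exceeding $z(\sigma)+h$. An optimal solution has infinite depth. Every solution of positive depth is a local minimum.

A *cooling schedule* is a sequence of inverse temperatures $0\le\beta_1\le\dots\le\beta_t\le\infty$. At step $s$, annealing stays at its current solution $X_{s-1}$ with probability $1/2$; this is what *lazy* means. Otherwise it proposes a uniformly random neighbor and applies the Metropolis rule with parameter $\beta_s$. The transition probabilities between neighbors are thus

$$P_\beta(\sigma,\sigma')=\frac{1}{2|\mathcal N_p|}\min\big\{1,\,e^{-\beta(z(\sigma')-z(\sigma))}\big\}. \tag{3}$$

The case $\beta=\infty$, understood as a limit, is randomized local search.

For finite $\beta$, put $\pi(\sigma)=e^{-\beta z(\sigma)}$ and $a(\sigma,\sigma')=\pi(\sigma)P_\beta(\sigma,\sigma')$. For neighbors, $a(\sigma,\sigma')=e^{-\beta\max\{z(\sigma),z(\sigma')\}}/(2|\mathcal N_p|)$, which is symmetric. For complex functions on $\Omega$ define

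$$\langle g,h\rangle=\sum_\sigma\pi g\bar h,\qquad \mathcal E(g,h)=\langle(I-P_\beta)g,h\rangle=\sum_{\{\sigma,\sigma'\}}a\,\nabla g\,\overline{\nabla h}.$$

Here the last sum runs over unordered pairs of neighbors and $\nabla g=g(\sigma)-g(\sigma')$. Write $\mathcal E(g)=\mathcal E(g,g)$. Laziness and the inequality $|\nabla g|^2\le2|g(\sigma)|^2+2|g(\sigma')|^2$ give

$$\mathcal E(g)\le\|g\|^2. \tag{4}$$

We use two results of Frankston et al. (2021, Theorems 1.6 and 1.7, applied to axial assignments). Both are for fixed $d$, and the second is the partite form of a theorem of Johansson et al. (2008).

**(F1)** If the costs are iid uniform on $[0,1]$, then $z^*=O(n^{2-d})$ whp.

**(F2)** If each tuple is marked independently with probability $n^{1-d}\log^2n$, then whp some feasible solution consists of marked tuples.

## 3 Arbitrary cooling schedules in a random MAP with uniformly distributed costs

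A nearly optimal solution consists mostly of extremely cheap tuples. We show that annealing cannot single these out. At high temperature its distribution hardly depends on the exact values of very small costs, however long it runs. At low temperature it examines too few tuples.

### 3.1 High temperatures

Standard perturbation bounds for Markov chains depend on the number of steps or on the mixing rate (see Rudolf et al., 2024), and neither is usable here. The next bound combines Bernstein's inequality for polynomials with the classical idea that a reversible chain remains a contraction at complex times (Stein, 1970).

**Proposition 1** *Let $H,H':\Omega\to[0,n]$ satisfy $|H-H'|\le\delta$. Let $0\le\beta_1\le\dots\le\beta_\tau\le\beta<\infty$ and $A\subseteq\Omega$. Run $\tau\ge1$ steps of annealing from the same start with objective $H$ and with objective $H'$, stopping each run if it enters $A$. Then the final solutions $Y$ and $Y'$ satisfy*

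$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le C\beta\delta\,\big(\beta n+\log(N\tau)\big)$$

*for every $f:\Omega\to[0,1]$, where $C$ is an absolute constant.*

**Proof:** Assume $\beta\delta>0$, and fix the start $\sigma_0$. Let $V=H'-H$, and let $\Phi(y)$ be the expected final value of $f$ for the objective $H_y=H+yV$, $0\le y\le1$. The function $\Phi$ is continuous and piecewise smooth. It therefore suffices to bound $\Phi'(y)$ at the points where all transition probabilities are differentiable.

Fix such a point. Let $P_s$, $\pi_s$, $a_s$, $\mathcal E_s$ and $\|\cdot\|_s$ refer to $H_y$ and $\beta_s$. For neighbors $\sigma,\sigma'$,

$$\partial_y\log P_s(\sigma,\sigma')=\beta_sV(\sigma)-\beta_s\,\partial_y\max\{H_y(\sigma),H_y(\sigma')\}=\beta\delta\,\big(\theta^1_s(\sigma)+\theta^2_s(\sigma,\sigma')\big).$$

Here $\theta^1$ and $\theta^2$ take values in $[-1,1]$, and $\theta^2$ is symmetric.

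For $\theta\in\{\theta^1,\theta^2\}$ and complex $x$, put $w=1+x\theta_s$. Define $u_\tau=f$ and

$$u_{s-1}(\sigma)=u_s(\sigma)+\mathbf 1[\sigma\notin A]\sum_{\sigma'\in\mathcal N_p(\sigma)}w\,P_s(\sigma,\sigma')\big(u_s(\sigma')-u_s(\sigma)\big). \tag{5}$$

Then $F_\theta(x)=u_0(\sigma_0)$ is a polynomial, and the chain rule gives

$$\Phi'(y)=\beta\delta\,\big(F_{\theta^1}'(0)+F_{\theta^2}'(0)\big). \tag{6}$$

For real $x\in[-1,1]$ we have $0\le w\le2$. By laziness, (5) then describes a Markov chain, so $0\le F_\theta(x)\le1$.

Next we bound $F_\theta$ for complex $|x|\le1$. There $|w-1|\le1$, or equivalently $|w|^2\le2\operatorname{Re}w$. Passing from index $s$ to index $s-1$ increases $\mathcal E_s$ and $\|\cdot\|_s^2$ by a factor of at most $e^{(\beta_s-\beta_{s-1})n}$.

*Case $\theta=\theta^1$.* Here $w$ depends only on $\sigma$. Redefine it to be $0$ on $A$. Then $u_{s-1}=u_s-wg$, where $g=(I-P_s)u_s$. Since $\mathcal E_s(wg,u_s)=\langle wg,g\rangle_s$, inequality (4) yields

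$$\mathcal E_s(u_{s-1})\le\mathcal E_s(u_s)-\sum_\sigma\pi_s\,(2\operatorname{Re}w-|w|^2)\,|g|^2\le\mathcal E_s(u_s).$$

As $\mathcal E_\tau(f)\le N$, it follows that $\mathcal E_s(u_s)\le Ne^{(\beta-\beta_s)n}$. By the Cauchy–Schwarz inequality and (4),

$$\|g\|_s^2=\mathcal E_s(u_s,g)\le\mathcal E_s(u_s)^{1/2}\|g\|_s.$$

Because $\pi_s\ge e^{-\beta_sn}$, this gives $|g|^2\le Ne^{\beta n}$ everywhere. Hence $|u_0|\le1+2\tau(Ne^{\beta n})^{1/2}$.

*Case $\theta=\theta^2$.* Here $w$ is symmetric. Define an operator $D$ by $\langle Dg,h\rangle_s=\sum wa_s\nabla g\,\overline{\nabla h}$. Taking $h=Dg$ and using (4) gives $\|Dg\|_s^2\le\sum|w|^2a_s|\nabla g|^2$. Therefore

$$\|g-Dg\|_s^2\le\|g\|_s^2-\sum(2\operatorname{Re}w-|w|^2)\,a_s|\nabla g|^2\le\|g\|_s^2.$$

The function $u_{s-1}$ equals $u_s-Du_s$ off $A$ and equals $f$ on $A$. So $\|u_{s-1}\|_s^2\le\|u_s\|_s^2+N$. Iterating gives $|u_0|^2\le(\tau+1)Ne^{\beta n}$.

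In both cases $|F_\theta|\le\Gamma:=3\tau(Ne^{\beta n})^{1/2}$ on the unit disc. The coefficients of $F_\theta$ thus have modulus at most $\Gamma$. Its truncation at degree $m=\lceil\log_2\Gamma\rceil$ is therefore bounded by $1+\Gamma2^{-m}\le2$ on $[-\frac12,\frac12]$.

Bernstein's inequality states that a polynomial of degree $m$ bounded by 1 on $[-1,1]$ has derivative at most $m$ in modulus at 0. Rescaling gives $|F_\theta'(0)|\le4m$, and (6) completes the proof. $\square$

### 3.2 Low temperatures

For $t\ge2$ and $0<\varepsilon\le\frac12$, set

$$\Lambda=d\log n,\quad q=\lceil(p+2)n\Lambda\rceil,\quad u=(p+1)q,\quad \eta=\frac{q}{4e^2du^p},\quad \beta_*=\frac2\eta\log\frac t\varepsilon. \tag{7}$$

There are $e^\Lambda$ tuples, and $N\le e^{n\Lambda}$. We also have $du\eta\le\frac12$ and $\beta_*\ge2/\eta\ge2\Lambda$.

Call an exchange *flat* if its increment lies in $[-\eta,\eta]$, and *steep* otherwise. The *closure* of a set $S$ of tuples is the smallest set $U\supseteq S$ that contains the products of all flat exchanges among tuples of $U$. As in the smoothed analysis of local search (see Etscheid and Röglin, 2017), we use the fact that many independent increments are unlikely all to be small.

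**Proposition 2** *Let the costs be iid uniform on $[0,1]$. With probability at least $1-e^{-n\Lambda}$, every set of at most $(p+1)n$ tuples has a closure of at most $u$ tuples.*

**Proof:** Fix a nonempty such set $S$ and an ordering of all exchanges, and start with $U=S$. Repeatedly test the first untested exchange among tuples of $U$ that has a product outside $U$. If it is flat, call the test a success and add its products to $U$. Stop when no test remains or after $q$ successes.

At all times $|U|\le(p+1)n+pq\le u$, so at most $T=2du^p$ tests are made. If the closure has more than $u$ tuples, then $q$ successes occur.

The positions of the successes in the sequence of tests determine the successful exchanges. Each of these has a product that appears in none of the earlier successful exchanges. Given that those are flat, it is flat with probability at most $2\eta$. Hence $q$ successes occur with probability at most

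$$\binom Tq(2\eta)^q\le\Big(\frac{2eT\eta}{q}\Big)^q=e^{-q}.$$

There are at most $e^{(p+1)n\Lambda}$ choices of $S$, and the claim follows. $\square$

Flat exchanges can accumulate into a large rise in cost, so steep descents cannot simply be charged to the initial cost. Instead we compare each step with its time reversal, as in the theory of entropy production (Crooks, 1999).

**Proposition 3** *Fix costs in $[0,1]$. Run annealing from any initial distribution for at most $t$ steps, with a cooling schedule whose values are all at least $\beta_*$. Then the expected number of steep exchanges performed is at most $5n/\eta$.*

**Proof:** By continuity we may assume that all $\beta_s$ are finite. The expected number of steep ascents is at most $te^{-\beta_*\eta}\le1$.

Let $\mu_s$ be the law of $X_s$, let $E_s$ be its mean cost, and let $S_s\in[0,\log N]$ be its entropy. Consider the probability measures

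$$J(\sigma,\sigma')=\mu_{s-1}(\sigma)P_{\beta_s}(\sigma,\sigma'),\qquad \tilde J(\sigma,\sigma')=\mu_s(\sigma')P_{\beta_s}(\sigma',\sigma).$$

By reversibility, their relative entropy is $\mathrm{KL}(J\|\tilde J)=\beta_s(E_{s-1}-E_s)+S_s-S_{s-1}$.

Let $G$ be the set of pairs with $z(\sigma')<z(\sigma)-\eta$. Then $\tilde J(G)\le e^{-\beta_s\eta}$. Apply the entropy inequality $\mathbb E_Jg\le\mathrm{KL}(J\|\tilde J)+\log\mathbb E_{\tilde J}e^g$ with $g=\frac12\beta_s\eta\mathbf 1_G$. This gives

$$J(G)\le\frac2\eta\Big(E_{s-1}-E_s+\frac{S_s-S_{s-1}+e^{-\beta_*\eta/2}}{\beta_s}\Big).$$

Since $1/\beta_s$ is non-increasing, summation by parts gives $\sum_s(S_s-S_{s-1})/\beta_s\le(\log N)/\beta_*$. The expected number of steep descents is therefore at most

$$\frac2\eta\Big(n+\frac{\log N+1}{\beta_*}\Big)\le\frac{4n}{\eta}.\qquad\square$$

### 3.3 The lower bound

We can now combine the two temperature ranges.

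**Theorem 1** *For each $p\ge2$ there is $c_p>0$ with the following property. Let $n\ge p$, $d\ge3$, $t\ge2$ and $0<\varepsilon\le\frac12$. Let the costs be iid uniform on $[0,1]$, and let the cooling schedule and $X_0$ be independent of the costs. Put*

$$z_0=\frac{c_p\,\varepsilon^2}{n^{2p-2}\,(d\log n)^{2p+1}\log^2(t/\varepsilon)}.$$

*Then*

$$\mathbb P[z(X_t)\le z_0]\le\varepsilon+3n^{-dn}, \tag{8}$$

$$\mathbb P\Big[\min_{s\le t}z(X_s)\le z_0\Big]\le\varepsilon+3n^{-dn}+4te^{-n/512}. \tag{9}$$

**Proof:** Condition on the schedule and on $X_0$. Let $\tau$ be the number of steps with $\beta_s\le\beta_*$. These steps form the *warm phase*, and the remaining steps form the *cold phase*. Either may be empty. Set

$$\delta=\frac{\varepsilon}{n\beta_*^2},\qquad k=\lceil12\Lambda\rceil,\qquad \rho=\frac\varepsilon k.$$

Call a tuple *cheap* if its cost is at most $\delta$, and *very cheap* if its cost is at most $\rho\delta$. Put $z_1=n\rho\delta/2$. A solution of cost at most $z_1$ has at least $n/2$ very cheap tuples.

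By (7) and $d\le2\Lambda$, we have $\eta\ge c\,n^{1-p}\Lambda^{-p}$ for some $c>0$ depending only on $p$. So $z_1=\varepsilon^2/(2k\beta_*^2)$ has a lower bound of the form stated for $z_0$. It suffices to prove (8) and (9) with $z_1$ in place of $z_0$ and $O(\varepsilon)$ in place of $\varepsilon$, and then to rescale $\varepsilon$.

*Step 1: the cold phase reads few cheap costs.* Regard the cold phase as an algorithm that reads the costs of the tuples in its initial solution, and then those in each proposed solution. No cost is read twice.

Suppose it performs $L$ steep exchanges. Cut its trajectory into at most $1+L/n$ stretches, each with at most $n$ steep exchanges. For a given stretch, let $S$ consist of its first solution and the products of its steep exchanges. Then $|S|\le(p+1)n$, and every tuple visited in the stretch lies in the closure of $S$.

By Propositions 2 and 3 and Markov's inequality, at most $6u/(\eta\varepsilon)$ tuples are visited, except with probability $\varepsilon+e^{-n\Lambda}$. Every tuple read differs from a visited tuple in at most one coordinate. So at most $Q=6dnu/(\eta\varepsilon)$ costs are read. Note that $Q\delta\le2du\eta\le1$.

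The initial solution $X_\tau$ depends on the costs. We handle this by a union bound, as one handles short advice about a random oracle (see Unruh, 2007). Run the cold phase from all $N$ solutions with the same internal random numbers. From a fixed solution, the successive costs read are iid uniform. The probability that the first $\lfloor Q\rfloor$ of them include $j=\lceil3n\Lambda\rceil$ cheap ones is at most $(Q\delta)^j/j!\le2e^{-2n\Lambda}$.

Hence, except with probability $\varepsilon+3e^{-n\Lambda}$, the actual cold phase reads at most $3n\Lambda$ cheap costs. In that case there are at most $n/4$ rows in which it reads more than $k$ cheap costs.

*Step 2: the warm phase does not distinguish cheap costs.* Fix a row $i$. Let $\mathcal G_i$ record which tuples of row $i$ are cheap, together with the costs of all remaining tuples of the instance. Given $\mathcal G_i$, the cheap costs of row $i$ are iid uniform on $[0,\delta]$. Call them the *hidden* costs.

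Let $z^{(i)}$ be the objective in which the hidden costs are replaced by 0. It is determined by $\mathcal G_i$, and $|z-z^{(i)}|\le\delta$. Since $\log(Nt)=O(n\beta_*)$, Proposition 1 applies with error $O(n\beta_*^2\delta)=O(\varepsilon)$. Thus, for every instance, the warm phases for $z$ and for $z^{(i)}$ end in distributions at total variation distance $O(\varepsilon)$. The same is true if both are stopped on a common set. Given $\mathcal G_i$, the run with $z^{(i)}$ is independent of the hidden costs.

*Step 3: solutions visited in the cold phase.* Let $A_i$ be the event that one of the first $k$ cheap costs of row $i$ read in the cold phase is very cheap.

Suppose the warm phase is run with $z^{(i)}$ and the cold phase with $z$. Then the hidden costs, in the order in which they are read, are iid uniform on $[0,\delta]$. So $A_i$ has probability at most $k\rho=\varepsilon$. By Step 2, $\mathbb P[A_i]=O(\varepsilon)$ in the actual run.

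By Markov's inequality, fewer than $n/4$ of the events $A_i$ occur, except with probability $O(\varepsilon)$. Together with Step 1, this leaves more than $n/2$ rows in which no very cheap cost is read. Then $z(X_s)>z_1$ for all $\tau\le s\le t$. This proves (8).

*Step 4: solutions visited in the warm phase.* Choose a set $I$ of rows by independent fair coin tosses. Let $h(\sigma)$ be the number of very cheap tuples of $\sigma$, and let $h_I(\sigma)$ count those in the rows of $I$. The set $I$ is independent of the costs and the trajectory. By Hoeffding's inequality, except with probability $4te^{-n/512}$,

$$|h_I(X_s)-h(X_s)/2|\le n/32\quad\text{for all }s\le\tau. \tag{10}$$

Stop the warm phase on $A=\{\sigma:h_I(\sigma)\ge n/8\}$, and let $Y$ be its final solution. Suppose that (10) holds and that $z(X_s)\le z_1$ for some $s\le\tau$. Then $X_s\in A$, and so $Y\in A$. By (10), $Y$ has at least $n/16$ very cheap tuples in rows outside $I$.

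Now fix $I$ and $i\notin I$. The set $A$ is determined by $\mathcal G_i$. In the stopped run with $z^{(i)}$, the final tuple of row $i$ is therefore very cheap, with respect to the true costs, with probability at most $\rho$. By Step 2, the corresponding probability for $Y$ is $O(\varepsilon)$. By Markov's inequality, $Y$ has $n/16$ such rows with probability $O(\varepsilon)$. This proves (9). $\square$

**Corollary 1** *Under the assumptions of Theorem 1, with $p$ fixed, the following hold.*

*(a) If $d>2p$ is fixed and $t\le e^{n/1000}$, then whp*

$$\min_{s\le t}z(X_s)\ge z^*\,n^{d-2p-o(1)}/\log^2t.$$

*(b) Suppose that $\mathbb P[z(X_t)\le Kz^*]\ge\frac12$ for a constant $K$. For fixed $d$ and $n\to\infty$, this requires $\log t\ge n^{d/2-p-o(1)}$. For fixed $n$ and $d\to\infty$, it requires $\log t\ge n^{d/(2n)-o(d)}$.*

**Proof:** For (a), combine (9) at $\varepsilon=1/\log n$ with (F1). For the first claim of (b), combine (8) at $\varepsilon=\frac14$ with (F1).

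For the second claim, consider the $n^{d-1}$ solutions $\{(i,i+a_2,\dots,i+a_d):1\le i\le n\}$, with addition modulo $n$. No two of them share a tuple. With probability at least $1-e^{-d}$, one of them has all its costs at most $(dn^{1-d})^{1/n}$. Then $z^*\le n(dn^{1-d})^{1/n}$, and (8) gives the claim. $\square$

**Remark 1.1** Since $\log N\le dn\log n$, part (b) shows that convergence takes more than $N$ steps when $d>2p+2$ is fixed and $n$ is large. The same holds when $n$ is fixed and $d$ is large. This statement concerns the final solution, as in Hajek (1988), while part (a) concerns the best solution visited.

**Remark 1.2** Doubly exponential growth in $d$ is the correct order. With probability at least $1-n^{-d}$, all costs exceed $n^{-2d}$. The stationary distribution at $\beta=n^{4d}$ is then concentrated on solutions of cost below $2z^*$. The path bound of Holley and Stroock (1988) shows that it is approached within $e^{O(\beta n)}$ steps.

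## 4 Deep local minima in a random MAP with normally distributed costs

In this section $d\ge3$ and $p$ are fixed, $n\to\infty$, and the costs are iid standard normal. Put

$$\lambda=\sqrt{2\log n},\qquad \alpha_\gamma=\sqrt{1+(d-2)\gamma},\qquad B=\sqrt{d+1}.$$

The *level* of a tuple $e$ is $-c_e/\lambda$. The level of a solution is the average level of its tuples, $-z(\sigma)/(n\lambda)$.

For fixed $a>0$, a tuple has level at least $a$ with probability $n^{-a^2+o(1)}$. So whp all levels lie in $[-B,B]$. A solution has level at least $a$ with probability at most $n^{-a^2n}$, and $N=o(n^{(d-1)n})$. By Markov's inequality, whp

$$\#\{\sigma\text{ of level at least }a\}<n^{(d-1-a^2)n}. \tag{11}$$

The *distance* between two solutions is $|\sigma'\setminus\sigma|$. At most $n^{dm}$ solutions lie within distance $m$ of a given one.

The value $\alpha_\gamma$ comes from counting the roughly $\binom nk(k!)^{d-1}$ rearrangements of $k=n^\gamma$ tuples. For bounded $k$, Frieze and Sorkin (2015) used this count to explain the limits of their augmentation algorithm. We show that it is decisive in both directions.

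### 4.1 Number of deep local minima

**Proposition 4** *Fix $0\le\gamma<1$ and $0<\varepsilon<\frac14$, and let $k=\lceil n^\gamma\rceil$. There is a constant $R$ such that whp the following holds, with $m=(R+1)k$. Every solution $\sigma$ of level at most $\alpha_\gamma-4\varepsilon$ is joined to a solution $\varphi(\sigma)$ with*

$$z(\varphi(\sigma))\le z(\sigma)-k\lambda$$

*by a path of at most $dm$ 2-exchanges. All solutions on the path lie within distance $m$ of $\sigma$ and cost at most $z(\sigma)+2Bm\lambda$.*

**Proof:** Write $\alpha=\alpha_\gamma$, $\nu=\varepsilon/(2B)$ and $R=\lceil(2B+1)/\varepsilon\rceil$. Call a tuple *poor* if its level is at most $\alpha-3\varepsilon$, and *good* if its level is at least $\alpha-\varepsilon$. Since all levels are at least $-B$, the solution $\sigma$ has at least $\nu n$ poor tuples.

A *packet* is a set of $k$ poor tuples of $\sigma$. Say that a packet $W'$ *follows* a packet $W$ if there are at least $(1-\nu)k$ pairwise disjoint good tuples that take their first coordinate from tuples of $W'$ and their other coordinates from tuples of $W$.

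Suppose that $W_0,\dots,W_R$ are disjoint packets, each following the one before. For $1\le j\le R$, complete the good tuples to $k$ tuples that use the first coordinates of $W_j$ and the other coordinates of $W_{j-1}$. Combine the first coordinates of $W_0$ with the other coordinates of $W_R$ arbitrarily. This defines $\varphi(\sigma)$.

The new levels sum to at least $Rk(\alpha-2\varepsilon)-Bk$. The old levels sum to at most $Rk(\alpha-3\varepsilon)+Bk$. The difference is at least $k$, as required. Sorting the $m$ affected tuples by transpositions, one dimension at a time, gives the path.

It remains to find the packets. We use an exploration like the one that finds long paths in random graphs (Krivelevich and Sudakov, 2013). Place the poor tuples of $\sigma$ in a pool. An *attempt* begins by removing any packet $W_0$ from the pool.

Given $W_j$, choose good tuples one at a time. Each takes its first coordinate from a tuple of the pool, which is then removed from the pool, and takes its other coordinates from those of $W_j$ not yet used. After $\lceil(1-\nu)k\rceil$ choices, add further tuples from the pool to the removed ones to form $W_{j+1}$. The attempt succeeds if it reaches $W_R$.

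If the attempt gets stuck, it leaves sets $V_2,\dots,V_d$ of unused coordinates, each of size greater than $\nu k$. No good tuple then has its first coordinate in the pool and its other coordinates in $V_2\times\dots\times V_d$.

Make $\lfloor\nu n/(2m)\rfloor$ attempts without refilling the pool. At least $\nu n/2$ tuples remain in it; let $V_1$ be the set of their first coordinates. If all attempts fail, their boxes $V_1\times\dots\times V_d$ are disjoint and contain no good tuple. Together they contain at least $cn^2k^{d-2}\ge cn^{1+\alpha^2}$ tuples, for a constant $c>0$.

Since $\alpha^2-(\alpha-\varepsilon)^2>\varepsilon$, a fixed family of boxes of this total size contains no good tuple with probability at most $\exp(-n^{1+\varepsilon})$. There are at most $(n+1)^{dn}$ such families. So whp some attempt succeeds for every $\sigma$. $\square$

For the converse, fix $0<\gamma<1$ and $\alpha_\gamma<a<\sqrt{d-1}$. Put $\kappa=(a^2-\alpha_\gamma^2)/3$ and $k=\lceil n^\gamma\rceil$. Call a solution $\sigma$ a *trap* if all its tuples have level at least $a$ and

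$$\sum_{\sigma':\,|\sigma'\setminus\sigma|=j}e^{-a\lambda(z(\sigma')-z(\sigma))}\le n^{-\kappa j}\qquad\text{for }1\le j\le k+p. \tag{12}$$

**Proposition 5** *Whp there are at least $n^{(d-1-a^2-o(1))n}$ traps. For large $n$, every trap has depth at least $n^\gamma$.*

**Proof:** By (12), a solution at distance $j$ from a trap $\sigma$, where $1\le j\le k+p$, costs at least $z(\sigma)+\kappa j\lambda/(2a)$. A path from $\sigma$ to a cheaper solution must therefore pass through a distance in $[k,k+p]$. This proves the claim about depth.

Attach independent uniform variables $\xi_e\in[0,1]$ to the tuples. Mark $e$ if its level is at least $a$ and $\xi_e\le\theta$. Choose $\theta=n^{a^2+1-d+o(1)}$ so that the probability of being marked is $n^{1-d}\log^2n$. By (F2), whp some solution is fully marked.

Fix an ordering of $\Omega$, and condition on $\sigma$ being the first fully marked solution. This conditions the independent variables $c_e,\xi_e$ with $e\notin\sigma$ on an increasing event, namely that no earlier solution has all its tuples outside $\sigma$ marked. The variable

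$$Y_j=\sum_{\sigma':\,|\sigma'\setminus\sigma|=j}\exp\Big(-a\lambda\sum_{e\in\sigma'\setminus\sigma}c_e\Big)$$

is decreasing in these variables. By the inequality of Harris (1960), increasing and decreasing functions of independent variables are non-positively correlated. So the conditional mean of $Y_j$ is at most

$$\mathbb EY_j\le\binom nj(j!)^{d-1}n^{a^2j}\le\big(n^{1+a^2}j^{d-2}\big)^j.$$

Every tuple of $\sigma$ costs at most $-a\lambda$, so the sum in (12) is at most $n^{-2a^2j}Y_j$. For $j\le k+p$ and large $n$, its conditional mean is at most $(n^{1-a^2}j^{d-2})^j\le n^{-2\kappa j}$. By Markov's inequality, (12) fails with conditional probability at most $\sum_{j\ge1}n^{-\kappa j}=o(1)$.

Hence whp some trap is fully marked. Given the costs, each trap is fully marked with probability $\theta^n$. The number of traps is therefore at least $\theta^{-n}/2$ whp. $\square$

Proposition 5 and (11) show that the optimal level tends to $\sqrt{d-1}$ in probability. A solution of level $\alpha_\gamma$ thus has $z(\sigma)/z^*=r_\gamma+o(1)$, where $r_\gamma=\alpha_\gamma/\sqrt{d-1}$ as in (2).

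**Theorem 2** *Fix $d\ge3$, $p\ge2$ and $0<\gamma<1$. In a MAP with iid standard normal costs, the number $M_\gamma$ of $p$-exchange local minima of depth at least $n^\gamma$ satisfies, whp,*

$$M_\gamma=(n!)^{(d-2)(1-\gamma)+o(1)}=N^{\,1-r_\gamma^2+o(1)}. \tag{13}$$

**Proof:** Note that $d-1-\alpha_\gamma^2=(d-2)(1-\gamma)$. The lower bound follows from Proposition 5 by letting $a\downarrow\alpha_\gamma$.

For the upper bound, apply Proposition 4 with some $\gamma'<\gamma$. Every solution of level at most $\alpha_{\gamma'}-4\varepsilon$ has depth $O(n^{\gamma'}\lambda)$, which is less than $n^\gamma$. Count the remaining solutions by (11), and let $\gamma'\uparrow\gamma$ and $\varepsilon\downarrow0$. $\square$

### 4.2 Effect of deep local minima on solution quality

Whp $z^*<0$, so the ratio $z(\sigma)/z^*$ is at most 1 and larger values are better.

**Theorem 3** *Fix $d\ge3$, $p\ge2$, $0<\gamma<1$ and $\varepsilon>0$. Whp, a MAP with iid standard normal costs has the following properties.*

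*(a) At $\beta=b\lambda$, for a suitable constant $b$, annealing from every start visits a solution with $z/z^*\ge r_\gamma-\varepsilon$ within $\exp(n^\gamma)$ steps, with probability at least $1-e^{-n}$. The ratio $1/\sqrt{d-1}-\varepsilon$ is reached in the same sense in polynomially many steps.*

*(b) For every $\beta\in[0,\infty]$ there is a start from which annealing at the constant inverse temperature $\beta$ visits a solution with $z/z^*\ge r_\gamma+\varepsilon$ within $\exp(n^\gamma)$ steps only with probability $o(1)$.*

**Proof:** (a) We show that the chain quickly leaves a region in which every solution has a nearby improvement. This is close in spirit to the local stationarity method of Liu et al. (2024). The estimate uses paths, as in Holley and Stroock (1988).

Apply Proposition 4 with parameters $\gamma'\in[0,\gamma)$ and $\varepsilon'$, and let $k$, $m$, $R$ and $\varphi$ be as there. Let $G$ be the set of solutions of level above $\alpha_{\gamma'}-4\varepsilon'$. Take $b=d(R+1)$.

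For $\sigma\notin G$ we have $\pi(\sigma)\le n^{-2dm}\pi(\varphi(\sigma))$. Each solution has at most $n^{dm}$ preimages under $\varphi$. So every real function $f$ that vanishes on $G$ satisfies

$$\|f\|^2\le2\sum_{\sigma\notin G}\pi(\sigma)\big(f(\sigma)-f(\varphi(\sigma))\big)^2+2n^{-dm}\|f\|^2.$$

The last term is at most $\frac12\|f\|^2$.

Expand each difference along its path, which we may take to be simple. The path has at most $dm$ edges. Each of them has weight at least $\pi(\sigma)n^{-4bBm}/(4dn^p)$ in $\mathcal E$, and each lies on at most $n^{dm}$ paths. The Cauchy–Schwarz inequality now gives $\|f\|^2\le n^{Ck}\mathcal E(f)$ for a constant $C$.

By this and (4), the chain killed on entering $G$ has its spectrum in $[0,1-n^{-Ck}]$. From any $\sigma$, it survives $t$ steps with probability at most

$$\Big(\frac{\pi(\Omega)}{\pi(\sigma)}\Big)^{1/2}(1-n^{-Ck})^t\le\exp\big(O(n\log n)-tn^{-Ck}\big).$$

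Thus $t=n^{Ck+2}$ steps suffice. This is less than $\exp(n^\gamma)$, and it is polynomial in $n$ when $\gamma'=0$. Taking $\varepsilon'$ small, and $\gamma'$ either close to $\gamma$ or equal to 0, proves (a).

(b) Take $a$, $\kappa$ and $k$ as in Proposition 5, and let $\varepsilon'>0$. Let $G$ now be the set of solutions of level at least $a+\varepsilon'$. We may choose $a+\varepsilon'$ arbitrarily close to $\alpha_\gamma$. So it suffices to find a start from which $G$ is unlikely to be reached in $t\le\exp(n^\gamma)$ steps. Let $\mathcal T$ be the set of traps.

First suppose that $\beta\ge a\lambda$. By Proposition 5 and (11), some trap $\sigma$ lies outside $G$; start there. If $\beta=\infty$, the chain never moves. Otherwise reversibility gives $P_\beta^s(\sigma,\sigma')\le e^{-\beta(z(\sigma')-z(\sigma))}$ for all $s$. The cost differences in (12) are positive, so (12) also holds with $\beta$ in place of $a\lambda$.

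Hence the chain reaches a distance in $[k,k+p]$ with probability at most $t(p+1)n^{-\kappa k}=o(1)$. Until it does, its cost is at least $z(\sigma)$, so it avoids $G$.

Now suppose that $\beta<a\lambda$, and start from $\pi$ conditioned on $\mathcal T$. By stationarity, $G$ is reached with probability at most $(t+1)\pi(G)/\pi(\mathcal T)$.

To bound this ratio, use the proportional weights $e^{-\beta(z+a\lambda n)}$. They are at least 1 on $\mathcal T$. On $G$, where $z\le-(a+\varepsilon')\lambda n$, they are at most

$$e^{-a\lambda(z+a\lambda n)}\le e^{-(a+\varepsilon')\lambda z}\,n^{-2(a^2+a\varepsilon'+\varepsilon'^2)n}.$$

The right side does not depend on $\beta$, and its mean is $n^{-(a^2+\varepsilon'^2)n}$. Sum it over $\Omega$, and apply Markov's inequality and Proposition 5. This shows that whp

$$\pi(G)/\pi(\mathcal T)\le n^{-(\varepsilon'^2-o(1))n}\quad\text{for all }\beta<a\lambda.$$

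For each such $\beta$, some start in $\mathcal T$ therefore has the required property. $\square$

**Remark 3.1** Neither (13) nor $r_\gamma$ depends on $p$. Enlarging the neighborhood from 2-exchanges to any fixed size leaves both the exponent in the count and the guarantee unchanged.

**Remark 3.2** The obstruction in Theorem 3 belongs to the algorithm rather than to the problem. The greedy heuristic chooses its $i$-th tuple as the best of $(n-i+1)^{d-1}$ independent candidates, and its ratio tends to 1 (see Krokhmal, 2011). To guarantee a ratio tending to 1 from every start, annealing at constant temperature needs $\exp(n^{1-o(1)})$ steps.

## 5 Conclusions

We have bounded the performance of lazy simulated annealing with fixed $p$-exchange neighborhoods on random MAPs. With uniform costs and fixed $d>2p+2$, no cooling schedule from a start independent of the costs visits a nearly optimal solution within $e^{n/1000}$ steps, whp. No such schedule converges as fast as complete enumeration. With normal costs, the number of deep local minima determines the asymptotic guarantee of the best constant temperature from a worst-case start.

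Several questions remain open. For fixed $d\le2p$, Theorem 1 gives no gap from the optimum; this includes $d=3$ and $d=4$ for 2-exchanges. It also does not cover reheating, or schedules that adapt to the instance. The lower bound in Theorem 3 uses a start that depends on the costs, and we do not know whether gradual cooling from a random start can exceed $r_\gamma$.
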